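# Allocations in the Private-Information Setting: Lower Bounds for Maximal-in-Distributional-Range Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** LP rounding gives constant-factor approximations for budgeted allocation and for its generalizations to submodular and XOS bidders. The standard way to make such a rounding truthful is to turn it into a maximal-in-distributional-range (MIDR) mechanism. We show that for submodular and XOS bidders, no MIDR mechanism with polynomial communication keeps a constant ratio. With $m$ keywords and at least $\log m$ bidders, an MIDR mechanism that communicates at most $2^{m^{1/17}}$ bits has ratio $\Omega(\log m/\log\log m)$ for XOS bidders, matching the mechanism of Dobzinski, Fu & Kleinberg. For submodular bidders its ratio is $2^{\Omega(\sqrt{\log\log m}/\log\log\log m)}$. In both cases, MIDR mechanisms are thus asymptotically weaker than known universally truthful mechanisms.

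## 1 Introduction

When the bids are known, keywords can be allocated well by rounding a linear program. For bidders with additive bids and budgets, Srinivasan [19] and Chakrabarty & Goel [4] obtain a ratio of $4/3$. Constant ratios persist for the more general valuations of Lehmann, Lehmann & Nisan [15]: $e/(e-1)$ for XOS bidders and 2 for subadditive bidders [12], and less than $e/(e-1)$ for submodular bidders [13, 20]. In an auction, however, the bids are private. The known ways of turning an LP rounding into a truthful mechanism for such bidders [14, 6, 10] share one principle: fix a set of lotteries in advance, choose the best one for the reported bids, and charge VCG payments. We determine the best ratio that this principle can deliver for XOS and subadditive bidders, and rule out a constant ratio for submodular bidders.

The setting is the following. There are $n$ bidders and a set $V$ of $m$ keywords. Bidder $i$ alone knows her *valuation* $v_i$, a monotone function on the subsets of $V$ with $v_i(\emptyset)=0$. A valuation is *submodular* if its marginal values are nonincreasing, and *XOS* if it is a maximum of nonnegative additive functions. Both classes are closed under addition. Submodular valuations are XOS, and XOS valuations are subadditive [15]. An *allocation* is a tuple $A=(A_1,\dots,A_n)$ of disjoint subsets of $V$, and its *welfare* is $v(A)=\sum_i v_i(A_i)$.

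A *mechanism* is a randomized blackboard protocol that outputs an allocation. Its *cost* is the expected number of bits written, maximized over the profiles $v$. Computation is free, so the model includes value queries, demand queries and all other queries of polynomial length. The mechanism has *ratio* $\alpha$ if its expected welfare is always at least $1/\alpha$ times the optimum.

Given a set $\mathcal R$ of distributions over allocations, put
$$h(v)=\sup_{D\in\mathcal R}\ \mathbf E_{A\sim D}\,[v(A)].$$
A mechanism is *MIDR* [5] if, for some $\mathcal R$ that does not depend on $v$, its output distribution always lies in $\mathcal R$ and has expected welfare $h(v)$. VCG payments make such a mechanism truthful in expectation.

**Known results.** Dobzinski, Fu & Kleinberg [6] gave an MIDR mechanism of polynomial cost and ratio $O(\log m/\log\log m)$ for subadditive bidders. Dughmi, Roughgarden & Yan [10] obtained the ratio $e/(e-1)$ for sums of matroid rank functions. Outside the MIDR family, Assadi, Kesselheim & Singla [1] gave a universally truthful mechanism of polynomial cost and ratio $O((\log\log m)^2)$ for XOS bidders; see also [18].

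Strong lower bounds are known for *deterministic* maximal-in-range mechanisms, both in communication [7, 17] and, for budgeted bidders, in computation [3]. Dughmi & Vondrák [11] proved a polynomial lower bound for truthful-in-expectation mechanisms that are limited to *value queries*. For MIDR mechanisms with unrestricted queries, we know of no earlier superconstant lower bound for submodular or XOS bidders.

**Our results.** We consider MIDR mechanisms of cost at most $2^{m^{1/17}}$, for large $m$. Logarithms are to base 2. Let
$$n^*=\min\{\,n,\ \lfloor \log m/(65\log\log m)\rfloor\,\}.$$

(a) For XOS bidders the ratio is at least $(1-o(1))\,n^*$ (Theorem 1). Hence the mechanism of [6] is optimal up to a constant factor when there are many bidders. When $n=n^*$, selling all the keywords as one bundle is asymptotically optimal.

(b) For submodular bidders the ratio is $2^{\Omega(\sqrt{\log n^*}/\log\log n^*)}$ (Theorem 2). For $n\ge\log m$, this exceeds every fixed power of $\log\log m$.

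Both bounds also hold if the range is optimized only to within a factor $1-1/m$. We do not know whether (b) is tight. The results do not cover budgeted additive bidders themselves, who can simply write down their valuations.

The idea is this. When several bidders want overlapping sets, a good allocation leaves traces of one bidder's set in the bundles of the others. We give each bidder many sets that she likes, and a very slight dislike for traces of sets that she does not recognize. Deciding whether the dislike can be avoided is a set-disjointness problem, and an optimizer over $\mathcal R$ must decide it.

Reductions from disjointness through random set systems go back to [16, 8], and submodular functions with many peaks were introduced in [9]. The level-by-level amplification in Section 3.1 follows the idea of [11].

## 2 The reduction and analysis

Let $\mathcal V$ be the class of XOS valuations or the class of submodular valuations. Fix an MIDR mechanism for $\mathcal V$ of cost at most $2^{m^{1/17}}$. We use its function $h$ on arbitrary tuples of set functions. It is monotone, convex and positively homogeneous.

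**Notation.** We assume that $m$ exceeds a suitable absolute constant, and put $\tau=m^{-1/16}$. Let $n\ge2$ and $q\in(0,1/2]$ satisfy
$$(2/q)^n\le\tau^{-1/4}. \tag{1}$$
In particular, $n^2\le\tau^{-1/4}$. A *$q$-random* set contains each keyword independently with probability $q$. We write $s_+=\max\{s,0\}$ and $\langle x,y\rangle=\frac1m\sum_{j\in V}x(j)y(j)$.

A *list* is a finite indexed family of subsets of $V$; its members and sublists are distinguished by their indices. For a list $J$, let
$$\chi_J=\prod_{S\in J}(\mathbf 1_S-q),$$
so that $|\chi_J|\le1$ and $\chi_\emptyset=1$. Expanding the product gives, for any list $K$,
$$\prod_{S\in K}\mathbf 1_S=\sum_{J\subseteq K}q^{|K|-|J|}\chi_J. \tag{2}$$

Call a sublist *short* if it has at most $n$ members. A list is *generic* if $|\langle\chi_J,\chi_{J'}\rangle|\le\tau^2/2$ for all distinct short sublists $J,J'$. Sublists of generic lists are generic. A generic list has two properties:

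**(G1)** For each $x\in[0,1]^V$, at most $2/\tau^2$ short sublists $J$ satisfy $|\langle x,\chi_J\rangle|\ge\tau$.

**(G2)** Any $k\le n$ members have at most $(q^k+2^k\tau^2)m\le2q^km$ keywords in common.

For (G1), suppose that there are $k$ such sublists. Add their functions $\chi_J$ with suitable signs and apply Cauchy–Schwarz, obtaining $(k\tau)^2\le k+k^2\tau^2/2$. Property (G2) follows from (2), genericity with $J'=\emptyset$, and (1).

We shall also use the standard fact that a $C^2$ function on a box, with nonnegative first partial derivatives and nonpositive second partial derivatives, is monotone and submodular on the vertices of the box.

Both theorems come from the following lemma.

**Lemma 1.** *Assume (1). For each bidder $i$ and each nonempty list $\mathcal F$, let $u_i^{\mathcal F}$ be a set function with values in $[0,1/(2n\tau)]$. Suppose that:*

*(i) $u_i^{\mathcal F}\in\mathcal V$ whenever $\mathcal F$ is generic;*

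*(ii) adding sets to $\mathcal F$ never decreases $u_i^{\mathcal F}$;*

*(iii) there are nonnegative set functions $f_1,\dots,f_n$ and a number $B\in[0,n]$ such that, for all $i$, $\mathcal F$ and $X\subseteq V$,*
$$u_i^{\mathcal F}(X)\le f_i(X)+B\max_{S\in\mathcal F}\frac{|X\cap S|}{qm}.$$

*Then, for independent $q$-random sets $S_1,\dots,S_n$,*
$$\mathbf E\,h\big(u_1^{(S_1)},\dots,u_n^{(S_n)}\big)\le h(f)+B+5\sqrt\tau. \tag{3}$$

We assume that (3) fails, and construct a protocol for the following *disjointness* problem. Player $i$ holds a set $Y_i\subseteq\{1,\dots,N\}$. Either the sets are pairwise disjoint, or some element lies in all of them, and the players must decide which. Every bounded-error randomized blackboard protocol for this problem needs $\Omega(N/n^2)$ bits [2]. We take $N=2^{\lceil1/\tau\rceil}$. By reserving one element for each player, we may assume that every $Y_i$ is nonempty.

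### 2.1 The instances

Let $\rho(t)=\tau(2t-t^2/2)$, and put
$$\bar u_i^{\mathcal F}(X)=u_i^{\mathcal F}(X)+\rho(|X|/m).$$
The added terms contribute at most $2\tau$ to the welfare of any allocation, so this welfare always lies in $[0,1/\tau]$.

We first choose the length of the lists. Give every bidder her own list of $L$ independent $q$-random sets, and let $a(L)$ be the expectation of $h$ on the resulting functions $\bar u_i$. By (ii), $a$ is nondecreasing. Put $Z=h(f)+B+4\sqrt\tau$. Since (3) fails,
$$Z+\tau\le a(L)\le1/\tau\qquad\text{for all }L\ge1. \tag{4}$$
Along the sequence $1,N,N^2,\dots$, the function $a$ can increase by more than $\tau^8/4$ at most $4\tau^{-9}$ times. So we can fix $L=N^r$, with $r\le4\tau^{-9}$, such that
$$a(LN)\le a(L)+\tau^8/4. \tag{5}$$

Using public coins, the players now draw a list $\mathcal C$ of independent $q$-random sets. It consists of $N$ *groups*, each containing $L$ sets earmarked for each bidder. The number of short sublists of $\mathcal C$ is at most
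$$(nLN+1)^n=\exp\big(O(n\tau^{-10})\big)\le\exp(\tau^{-11}). \tag{6}$$
For $J\ne J'$, the quantity $\langle\chi_J,\chi_{J'}\rangle$ is an average of $m$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality, its absolute value exceeds $\tau^2/2$ with probability at most $2\exp(-\tau^{-12}/8)$. By (6), $\mathcal C$ is generic except with probability at most $e^{-1/\tau}$.

Player $i$ builds a valuation from $Y_i$ as follows. Let $\mathcal F_i$ consist of the sets earmarked for $i$ in the groups indexed by $Y_i$. Call a short sublist of $\mathcal C$ *foreign to $i$* if it contains a set from a group outside $Y_i$. With $g(s)=(|s|-\tau)_+^3$, define
$$\pi_i(X)=\tau^4\sum_{J\text{ foreign to }i}g\big(\langle\mathbf 1_X,\chi_J\rangle\big),\qquad v_i=\bar u_i^{\mathcal F_i}-\pi_i.$$

Let us check that $v_i\in\mathcal V$ when $\mathcal C$ is generic. Extend $\pi_i$ to $[0,1]^V$ by replacing $\mathbf 1_X$ with $x$. By (G1), at most $2/\tau^2$ terms have a nonzero first or second derivative at any point. Also, $|g'|\le3$ and $|g''|\le6$ on $[-1,1]$. So the first and second partial derivatives of $\pi_i$ are at most $6\tau^2/m$ and $12\tau^2/m^2$ in absolute value.

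On the other hand, $\rho(\frac1m\sum_jx_j)$ has first partial derivatives at least $\tau/m$, and all its second partial derivatives equal $-\tau/m^2$. Hence
$$w_i(X)=\rho(|X|/m)-\pi_i(X)$$
is monotone and submodular, and $w_i(\emptyset)=0$. By (i), $v_i=u_i^{\mathcal F_i}+w_i$ belongs to $\mathcal V$.

A *trial* proceeds as follows. The players draw $\mathcal C$. If it is not generic, the score of the trial is 0. Otherwise they run the mechanism on $v$, and the score is the welfare of its output. The score lies in $[0,1/\tau]$, and given a generic $\mathcal C$ its expectation is $h(v)$.

### 2.2 Analysis

We estimate the expected score in the two cases of the disjointness problem.

**Case I: some group $t$ belongs to every $Y_i$.** Let $\bar u^{\,t}$ be the profile of functions $\bar u_i$ in which each bidder uses only her sets from group $t$. Choose $D\in\mathcal R$ whose expected welfare for $\bar u^{\,t}$ is within $\tau^9$ of $h(\bar u^{\,t})$, and draw $A$ from $D$. The choice of $D$ depends only on group $t$. Thus group $t$ and $A$ are jointly independent of the other groups.

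Condition on group $t$ and on $A$. A sublist $J$ that is foreign to $i$ contains a set outside group $t$. So $\langle\mathbf 1_{A_i},\chi_J\rangle$ is an average of $m$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality and (6), except with probability $e^{-1/\tau}$, all these averages have absolute value at most $\tau$. In that event, $\pi_i(A_i)=0$ for every $i$, and (ii) gives $v(A)\ge\bar u^{\,t}(A)$.

For generic $\mathcal C$, we have $v\ge0$ and $h(v)\ge\mathbf E_{A\sim D}[v(A)]$. The expected score is therefore at least
$$a(L)-\tau^9-2e^{-1/\tau}/\tau\ \ge\ a(L)-\tau^8/4. \tag{7}$$

**Case II: the sets $Y_i$ are pairwise disjoint.** Fix a generic $\mathcal C$ and any allocation $A$. Let $S_i\in\mathcal F_i$ maximize $|A_i\cap S_i|$, let $K=(S_1,\dots,S_n)$, and let $I=\bigcap_iS_i$.

Take the inner product of (2) with $\mathbf 1_{A_i}$. The terms $J=\emptyset$ and $J=(S_i)$ add up to $q^{n-1}|A_i\cap S_i|/m$. Every other $J\subseteq K$ is foreign to $i$, because the inputs are disjoint. Since $|s|\le2\tau+g(s)/\tau^2$ for all $s$, we get
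$$\frac{|A_i\cap I|}{m}\ \ge\ q^{n-1}\frac{|A_i\cap S_i|}{m}-2^{n+1}\tau-\tau^{-6}\pi_i(A_i).$$
The sets $A_i$ are disjoint, so by (G2) the left sides sum to at most $q^n+2^n\tau^2$. Write $\pi(A)=\sum_i\pi_i(A_i)$. Summing over $i$ and dividing by $q^n$,
$$\sum_i\frac{|A_i\cap S_i|}{qm}\ \le\ 1+3n(2/q)^n\tau+q^{-n}\tau^{-6}\pi(A).$$
Now use (iii), the bound $B\le n$, and (1). For the profile $\bar u=(\bar u_i^{\mathcal F_i})_i$, they give
$$\bar u(A)\le f(A)+B+4\sqrt\tau+\tau^{-7}\pi(A).$$
This is a lower bound on $\pi(A)$. Substituting it in $v=\bar u-\pi$ yields
$$v(A)\le(1-\tau^7)\,\bar u(A)+\tau^7\big(f(A)+B+4\sqrt\tau\big).$$

As $A$ was arbitrary, $h(v)\le(1-\tau^7)h(\bar u)+\tau^7Z$. The right side is nonnegative, so it also bounds the score when $\mathcal C$ is not generic. By (ii), $h(\bar u)$ can only increase if each bidder uses all her $LN$ sets. Hence, by (4) and (5), the expected score is at most
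$$(1-\tau^7)\,a(LN)+\tau^7Z\ \le\ a(LN)-\tau^8\ \le\ a(L)-3\tau^8/4. \tag{8}$$

The bounds (7) and (8) differ by $\tau^8/2$, and $a(L)$ does not depend on the inputs. The players run $O(\tau^{-18})$ independent trials, announce their values in each trial to $O(\log m)$ bits, and compare the average score with $a(L)-\tau^8/2$. This decides disjointness with error at most $1/10$.

The expected communication is $2^{m^{1/17}}m^{O(1)}$. Stopping at ten times this bound adds at most $1/10$ to the error. But $N/n^2\ge2^{m^{1/16}}/m$, which contradicts [2] for large $m$. This proves Lemma 1. $\square$

**Application to XOS bidders.** Suppose that the mechanism has ratio $\alpha$. Give all but $n^*$ bidders the zero valuation. The mechanism remains MIDR for the others, so we may assume $n=n^*$; the case $n=1$ is trivial. Take $q=1/\lfloor\log m\rfloor$, which satisfies (1) for large $m$, and let
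$$u_i^{\mathcal F}(X)=\max_{S\in\mathcal F}\frac{|X\cap S|}{qm}.$$
These functions are XOS and bounded by $1/q$, and they satisfy (ii), and (iii) with $f=0$ and $B=1$. By Lemma 1, the mechanism's expected welfare on the random additive profile $(u_i^{(S_i)})_i$ is at most $1+5\sqrt\tau$.

The optimal welfare for this profile is $|\bigcup_iS_i|/(qm)$. Its expectation is
$$\frac{1-(1-q)^n}{q}\ \ge\ n\Big(1-\frac{nq}{2}\Big).$$
Since $nq=O(1/\log\log m)$, we conclude that $\alpha\ge(1-o(1))n$.

In the other direction, giving all of $V$ to the bidder who values it most is MIDR and has ratio $n$. Together with the mechanism of [6], this gives our first theorem.

**Theorem 1.** *Every MIDR mechanism for $n$ XOS bidders and $m$ keywords with cost at most $2^{m^{1/17}}$ has ratio at least $(1-o(1))\,n^*$, as $m\to\infty$. Consequently, for $n$ at most polynomial in $m$, the best ratio of an MIDR mechanism of polynomial cost is*
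$$\Theta\big(\min\{n,\ \log m/\log\log m\}\big),$$
*both for XOS bidders and for subadditive bidders.*

## 3 Extensions

We treat submodular bidders first, and then inexact optimization.

### 3.1 The case of submodular bidders

The maximum used above is not submodular. We replace it by a concave function of the size of the bundle, with a small bonus when most of the bundle lies in one listed set. Lemma 1 then yields only a small factor, which we compound over many levels.

Again assume $n=n^*$, and let $n$ be large. Put
$$k=4\lceil\log n\rceil,\qquad p=\lceil\log k\rceil,\qquad \delta=\frac1{3000p^2},\qquad s=\big\lceil\sqrt{\delta\log n}\,\big\rceil,\qquad q=2^{-s}.$$
For large $n$ we have $p\ge3$ and $1/n\le q\le2^{-8}$. Also, $(2/q)^n\le(2n)^n\le m^{1/65}$, so (1) holds.

**The valuations.** Fix $T\subseteq V$. For a bundle $X$ and a set $S$, let
$$t=\frac1n+\frac nm|X\cap T|,\qquad y_S=\frac{n\,|X\cap T\cap S|}{m\,t},\qquad z_S=(4y_S-2)_+.$$
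With $\theta(\sigma)=1-(1-\sigma)_+^3$, define
$$\phi_T(X)=\sqrt t-\frac1{\sqrt n},\qquad u_T^{\mathcal F}(X)=\phi_T(X)+\delta\sqrt t\ \theta\Big(\sum_{S\in\mathcal F}z_S^p\Big).$$
The function $\phi_T$ is a submodular valuation. The function $u_T^{\mathcal F}$ vanishes on the empty set, takes values in $[0,2\sqrt{n+1}]$, and satisfies (ii).

To verify (i), let $\mathcal F$ be generic. Extend the definitions to $x\in[0,n/m]^T$ by setting
$$t=\frac1n+\sum_jx_j,\qquad y_S=\frac1t\sum_{j\in S\cap T}x_j.$$

We claim that fewer than $k$ of the numbers $z_S$ are positive. Otherwise, take $k$ sets with $y_S>1/2$. Then $\sum_jx_j>t/2$, so $\sum_jx_j>1/n$. Call a keyword *heavy* if it lies in at least $k/4$ of these sets. Weighted by $x$, the average keyword lies in more than $k/2$ of them. So the heavy keywords carry at least a third of the weight, that is, more than $1/(3n)$. However, by (G2) the fraction of heavy keywords is at most
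$$2^k\cdot2q^{k/4}\le2^{1-k}\le2/n^4.$$
Their weight is thus at most $2/n^3$, a contradiction.

Write $\sigma=\sum_Sz_S^p$ and $\Psi=\theta(\sigma)$. Where $\sigma\ge1$, the first and second derivatives of $\Psi$ vanish. Where $\sigma<1$, the claim and Hölder's inequality give
$$\sum_Sz_S^{p-1}\le k^{1/p}\le2,\qquad \sum_Sz_S^{p-2}\le k^{2/p}\le4.$$
For any keywords $a,b\in T$, we have $|\partial_ay_S|\le1/t$ and $|\partial_a\partial_by_S|\le2/t^2$. Hence $|\partial_a\sigma|\le8p/t$ and $|\partial_a\partial_b\sigma|\le80p^2/t^2$. Since $|\theta'|\le3$ and $|\theta''|\le6$,
$$|\partial_a\Psi|\le24p/t,\qquad|\partial_a\partial_b\Psi|\le624p^2/t^2.$$
It follows that
$$\partial_au_T^{\mathcal F}\ge t^{-1/2}\big(\tfrac12-24\delta p\big)>0,\qquad \partial_a\partial_bu_T^{\mathcal F}\le t^{-3/2}\big(-\tfrac14+24\delta p+624\delta p^2\big)<0.$$
This proves (i).

For (iii), let $\mu=\max_{S\in\mathcal F}|X\cap S|/(qm)$. If the bonus term is positive, then some $y_S$ exceeds $1/2$, and so $t\le2nq\mu$. Using $\sqrt{2n\mu}\le1+n\mu$, we obtain
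$$u_T^{\mathcal F}(X)\le\phi_T(X)+\delta\sqrt q+\delta n\sqrt q\,\mu. \tag{9}$$

We also need a lower bound for a list with one member $S$. In this case the derivative estimates hold without genericity, so $u_T^{(S)}(X)\ge u_T^{(S)}(X\cap S)$. Consider the bundle $X\cap S$. If $t\ge4/n$, then $y_S\ge3/4$ and the bonus equals $\delta\sqrt t$. Otherwise, $\phi_T(X\cap S)\le1/\sqrt n$. In both cases,
$$u_T^{(S)}(X)\ge(1+\delta)\,\phi_{T\cap S}(X)-\delta/\sqrt n. \tag{10}$$

**Compounding the gain.** Fix sets $T_1,\dots,T_n$. By (9), Lemma 1 applies to the functions $u_{T_i}^{\mathcal F}$, with $f_i=\phi_{T_i}+\delta\sqrt q$ and $B=\delta n\sqrt q$. Together with (10), it gives
$$
\begin{aligned}
(1+\delta)\,\mathbf E\,h\big((\phi_{T_i\cap S_i})_i\big)&\le h\big((\phi_{T_i})_i\big)+2\delta n\sqrt q+\delta\sqrt n+5\sqrt\tau\\
&\le h\big((\phi_{T_i})_i\big)+4\delta n\sqrt q.
\end{aligned}\tag{11}
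$$

Let $H_r$ be the expectation of $h((\phi_{T_i})_i)/n$ when the $T_i$ are independent $q^r$-random sets. The sets $T_i\cap S_i$ are then independent and $q^{r+1}$-random. Averaging (11) and rearranging,
$$H_r-4\sqrt q\ \ge\ (1+\delta)\,\big(H_{r+1}-4\sqrt q\big). \tag{12}$$

At one end, $\phi_V(X)\le\sqrt{n|X|/m}$, so concavity gives $H_0\le1$.

At the other end, let $R=\lfloor(\log n)/s\rfloor$, so that $q^R\ge1/n$. At level $R$, give each keyword of $\bigcup_iT_i$ to a uniformly random bidder whose set contains it. A given bidder receives each keyword independently with probability at least $(1-1/e)/n$. As $m/n\to\infty$, she receives at least $0.6\,m/n$ keywords with probability $1-o(1)$. The expected optimal welfare is therefore at least $n/2$, and a mechanism of ratio $\alpha$ has $H_R\ge1/(2\alpha)$.

Applying (12) $R$ times,
$$\frac1{2\alpha}\ \le\ 4\cdot2^{-s/2}+(1+\delta)^{-R}\ =\ 2^{-\Omega(\sqrt{\delta\log n})}. \tag{13}$$
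Since $\delta=\Theta(1/(\log\log n)^2)$, we have proved the following.

**Theorem 2.** *For sufficiently large $n^*$, every MIDR mechanism for $n$ submodular bidders and $m$ keywords with cost at most $2^{m^{1/17}}$ has ratio $2^{\Omega(\sqrt{\log n^*}/\log\log n^*)}$. For $n\ge\log m$, this is*
$$2^{\Omega(\sqrt{\log\log m}/\log\log\log m)}.$$

### 3.2 The case of approximate maximization and finite precision

Suppose that the output distribution lies in $\mathcal R$, but its expected welfare is only guaranteed to be at least $(1-1/m)\,h(v)$. Then (8) is unchanged, and (7) decreases by at most $1/(m\tau)=\tau^{15}$. The two cases remain separated, so Lemma 1 still holds. The applications use only that $h(v)$ is at least $1/\alpha$ times the optimum, which also remains true. Theorems 1 and 2 therefore hold for such mechanisms.

The theorems also hold for mechanisms that accept only values with $O(\log m)$ bits. The estimates of Section 2.1 show that $w_i$ has marginal values at least $\tau/(2m)$ and second differences at most $-\tau/(2m^2)$. So we may round $w_i$ in the XOS case, and $v_i$ in the submodular case, down to multiples of $m^{-4}$ without leaving $\mathcal V$. This changes (7) and (8) by at most $nm^{-4}$.

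In Section 3.1, we then apply the approximation guarantee to the functions $\phi_{T_i}(X)+\rho(|X|/m)$, rounded in the same way. This adds at most $2\tau$ to the right side of (13), which does not affect the bound.

## References

[1] S. Assadi, T. Kesselheim, and S. Singla. Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the logarithmic barrier. In *SODA*, 2021.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4):702–732, 2004.

[3] D. Buchfuhrer, S. Dughmi, H. Fu, R. Kleinberg, E. Mossel, C. Papadimitriou, M. Schapira, Y. Singer, and C. Umans. Inapproximability for VCG-based combinatorial auctions. In *SODA*, 2010.

[4] D. Chakrabarty and G. Goel. On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. *SIAM J. Comput.*, 39(6):2189–2211, 2010.

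[5] S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. In *FOCS*, 2009.

[6] S. Dobzinski, H. Fu, and R. Kleinberg. Truthfulness via proxies. arXiv:1011.3232, 2010.

[7] S. Dobzinski and N. Nisan. Limitations of VCG-based mechanisms. In *STOC*, 2007.

[8] S. Dobzinski, N. Nisan, and M. Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. *Math. Oper. Res.*, 35(1):1–13, 2010.

[9] S. Dobzinski and J. Vondrák. Communication complexity of combinatorial auctions with submodular valuations. In *SODA*, 2013.

[10] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*, 2011.

[11] S. Dughmi and J. Vondrák. Limitations of randomized mechanisms for combinatorial auctions. In *FOCS*, 2011.

[12] U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM J. Comput.*, 39(1):122–142, 2009.

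[13] U. Feige and J. Vondrák. The submodular welfare problem with demand queries. *Theory of Computing*, 6:247–290, 2010.

[14] R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *J. ACM*, 58(6), 2011.

[15] B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55(2):270–296, 2006.

[16] N. Nisan. The communication complexity of approximate set packing and covering. In *ICALP*, 2002.

[17] F. V. Qiu and S. M. Weinberg. Settling the communication complexity of VCG-based mechanisms for all approximation guarantees. In *STOC*, 2024.

[18] A. Rubinstein and S. Singla. Improved combinatorial auctions with and without samples. arXiv:2610.17517, 2026.

[19] A. Srinivasan. Budgeted allocations in the full-information setting. In *APPROX*, 2008.

[20] F. Wu and Z. Liu. An improved algorithm for the submodular welfare problem with demand queries. arXiv:2612.30915, 2026.
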